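# The Three-Quarters Law for the Outcome Range Problem in Interval Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The user of a linear program with interval data often needs to know how far a second linear function of the optimal decision, an *outcome function*, can move. Computing this range is NP-hard. If one basis is optimal in every scenario, the range is proportional to the radius $\delta$ of the intervals. We determine its order in large programs that are far from such stability. For a Gaussian constraint matrix with $n$ columns and proportionally many rows, the optimal value range has length $\Theta(n\delta)$, whereas the range of a generic outcome function has length $\Theta(n\delta^{3/4})$. The optimal set has relative diameter $\Theta(\delta^{1/2})$. One singular value decomposition and $O(\log n)$ linear programs approximate the outcome range within a constant factor. Monte Carlo sampling needs $\exp(\Omega(n\sqrt\delta))$ scenarios to do the same, and even the exact interval hull of the optimal set overestimates the range by a factor of order $\sqrt n$. The main tool is a cubic error bound whose constant does not depend on the dimension.

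## 1. Introduction

An optimal plan is seldom judged by its objective alone. A shipping plan also has emissions, and an assignment of patients to physicians also has a travel burden for each community. Mohammadi and Gentili [1] called such quantities outcome functions. Their *outcome range problem* asks for the smallest and largest outcome over all optimal solutions of an interval linear program.

For interval right-hand sides, they proved that the problem is NP-hard, and that it is polynomial when a single basis is the unique optimal basis of every scenario (unique B-stability). They also pointed out that large programs rarely have this property. Their experiments showed that an outer relaxation can be very loose, and that Monte Carlo sampling can miss much of the range. This leaves two basic questions. *How large is the outcome range of a large program that is not B-stable? Can an efficient method provably capture it?*

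Several lines of work bear on these questions.

(i) Further solution methods are given in [2, 3]. The closely related bilevel problem is NP-hard even when only one right-hand side varies [4].

(ii) For a fixed matrix, optimal solutions depend on the right-hand side in a Lipschitz way [5], and limit laws for small perturbations are known [6]. The constants depend on the matrix, so these results do not describe a fixed radius in growing dimension.

(iii) For random programs and matrix games there are sharp results on the optimal value [7, 8, 9, 10], and there are studies of the equilibrium of a single instance [11, 12].

(iv) Aldous and Percus [13] predicted, nonrigorously, that in random matching and travelling salesman problems the excess cost grows as the cube of the distance from the optimum.

To our knowledge, no earlier result gives the order of the outcome range, or of the diameter of the optimal set, for large random programs.

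We answer both questions for Gaussian constraint matrices, with upper and lower bounds that match up to constants. Along the way we prove a cubic growth inequality of the kind predicted in [13], for linear programs. The proof conditions on the optimal solution by a Kac–Rice computation and then applies Gordon's inequality [14]. Both tools are standard. Gaussian comparison after conditioning was used by Celentano [15], and Gordon's inequality gave growth estimates around the Lasso optimum in [16].

Section 2 explains the exponent informally, and Section 3 states the theorem. Section 4 studies the midpoint scenario. Section 5 proves the error bound and the upper bounds. Section 6 gives the algorithm and the lower bounds, and Section 7 concludes.

## 2. Why the Range Is Not Linear: An Introductory Calculation

This section is heuristic and is not used later.

Under unique B-stability, the basic variables are obtained by applying the inverse of a fixed square matrix $M$ to the right-hand side. The outcome range is then linear in $\delta$.

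Suppose that $M$ is a large random matrix with norm of order one. It has about $\varepsilon n$ singular values below $\varepsilon$. A perturbation of size $\delta$ per coordinate along these directions moves the solution by $\eta=\delta/\varepsilon$ per coordinate. If it is aimed at the outcome function, it changes the outcome by $n\eta\sqrt\varepsilon=n\delta/\sqrt\varepsilon$. So small $\varepsilon$ is attractive.

However, such a move drives about $\eta n$ basic variables to zero. The linear prediction can survive only if these are fewer than the $\varepsilon n$ available directions. The balance $\eta=\varepsilon$ gives a displacement $\delta^{1/2}$ and an outcome change $n\delta^{3/4}$.

## 3. The Outcome Range Problem

Let $e$ be the all-ones vector. Consider the interval linear program

$$\max\ c^Tx\quad\text{subject to}\quad Ax\le \mathbf b,\ \ x\ge0,\qquad \mathbf b=[b-\delta e,\ b+\delta e],$$

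where $A\in\mathbb R^{m\times n}$. This is the class studied in [1], written as a maximization.

A *scenario* is a vector $b'\in\mathbf b$. The *optimal set* $\Omega_\delta$ is the union of the optimal solution sets of all scenarios, and $[\underline z,\overline z]$ is the optimal value range. For an outcome function $f(x)=r^Tx$, the length of the outcome range is

$$W_\delta(r)=\overline f-\underline f=\sup_{x\in\Omega_\delta}r^Tx-\inf_{x\in\Omega_\delta}r^Tx .$$

### 3.1. Our Focus

Fix $K\ge2$. We assume throughout that:

- $(1+1/K)n\le m\le Kn$;
- the entries of $b$ and $c$ are arbitrary numbers in $[1,K]$;
- the entries of $A$ are independent $N(0,1/n)$ variables;
- $(\log n)^5/n\le\delta\le1/2$.

The surplus of rows keeps the feasible set bounded, and the variance only fixes the unit of $x$.

For vectors of any length we use the **normalized** inner product and norm

$$\langle u,v\rangle=u^Tv/n,\qquad \|v\|=\|v\|_2/\sqrt n .$$

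The symbols $|v|$ and $v_+$ are componentwise. Subvectors are padded with zeros when necessary. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $K$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly over the admissible data.

**Definition 1.** An outcome vector $r$ is *generic* if its entries are independent of each other and of $A$, lie in $[-K,K]$, and have variances at least $1/K$. Their means are arbitrary.

**Theorem 1.** *Each of the following holds w.o.p.*

1. *We have $\overline z-\underline z\asymp n\delta$. All points of $\Omega_\delta$ have norm $\asymp1$, and $\Omega_\delta$ has diameter $\asymp\delta^{1/2}$, both in the norm $\|\cdot\|$.*
2. *For any $r$ chosen independently of $A$, we have $W_\delta(r)\lesssim\|r\|\,n\delta^{3/4}$.*
3. *For generic $r$,*
$$W_\delta(r)\asymp n\,\delta^{3/4}.$$
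*Algorithm 1 below finds two points of $\Omega_\delta$ whose outcomes differ by $\gtrsim W_\delta(r)$.*
4. *Every variable that is positive in the midpoint optimum, with at most three exceptions, has a range of length $\asymp\sqrt n\,\delta^{3/4}$ over $\Omega_\delta$.*

## 4. Properties of the Midpoint Scenario

We use Gordon's inequality in the following form.

**Lemma 1** ([14]; see also [17]). *Let $H$ have independent $N(0,1/n)$ entries, and let $\Pi$ be a nonzero orthogonal projector. Let $g,h$ be independent standard Gaussian vectors of the appropriate lengths. For every fixed set $T$ of triples $(d,w,\tau)$,*

$$\mathbb P\{\exists (d,w,\tau)\in T:\ \|\Pi(Hd+w)\|<\tau\}\le 2\,\mathbb P\{\exists (d,w,\tau)\in T:\ \|\Pi(\|d\|h+w)\|<\langle g,d\rangle+\tau\}.$$

This is the min–max comparison of $\sqrt n\,v^THd+g_0\|d\|_2$ with $\|d\|_2\,v^Th-g^Td$, where $v$ runs over the Euclidean unit sphere of the range of $\Pi$. The factor 2 comes from conditioning the extra standard Gaussian $g_0$ to be negative. No convexity of $T$ is required.

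### 4.1. Size of Optimal Solutions

For a scenario $b'$, write $x',y'$ for optimal primal and dual solutions. Their slacks are $s'=b'-Ax'\ge0$ and $t'=A^Ty'-c\ge0$.

**Lemma 2.** *W.o.p. every scenario has optimal solutions, and all of them satisfy*

$$\|x'\|\asymp\|y'\|\asymp\langle e,y'\rangle\asymp\langle c,x'\rangle\asymp1,\qquad \|s'\|,\|t'\|\lesssim1 .$$

*Proof.* W.o.p. $\|A\|_{\rm op}\lesssim1$. We claim that, for some constant $\kappa>0$, w.o.p.

$$\|(Ad)_+\|\gtrsim\|d\|\quad\text{for } d\ge0,\qquad \|(-A^Td)_+\|\ge\tfrac12\|d\|\quad\text{for } d\ge0 \text{ with } \langle e,d\rangle\le\kappa\|d\|. \tag{1}$$

Apply Lemma 1 with $\Pi$ the identity, $d,w\ge0$ and $\|d\|=1$. For $H=A$, w.o.p.

$$\|h+w\|-\langle g,d\rangle\ge\|h_+\|-\|g_+\|\ge\sqrt{m/2n}-\sqrt{1/2}-o(1)\gtrsim1 .$$

For $H=-A^T$, w.o.p. $\|h_+\|\ge0.7$. Also $\langle g,d\rangle\le L\kappa+\|(g-Le)_+\|\le0.2$, for a large constant $L$ and $\kappa=0.1/L$. This proves (1).

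Every scenario is feasible, since $b'\ge e/2$, and its feasible set is bounded by (1). Using (1) again,

$$1\le\|A^Ty'\|\lesssim\|y'\|\lesssim\langle e,y'\rangle\le2\langle b',y'\rangle=2\langle c,x'\rangle\lesssim\|x'\|\lesssim\|b'\|\lesssim1 .$$

The bounds on the slacks follow. ∎

Let $y^\pm$ be dual optimal for $b\pm\delta e$. Weak duality gives $2\delta e^Ty^+\le\overline z-\underline z\le2\delta e^Ty^-$. Hence $\overline z-\underline z\asymp n\delta$.

### 4.2. The Matrix Given the Optimum

From now on, $D=(x,y,s,t)$ denotes the optimal solutions and slacks at the midpoint $b$, and $z=c^Tx=b^Ty$. Let $I$ and $J$ be the supports of $x$ and $y$.

Each basic variable of each primal or dual basic solution is a nonzero rational function of $A$. So, almost surely, $D$ is unique and nondegenerate whenever it exists. Thus $|I|=|J|=:k$, and the supports of $s$ and $t$ are $J^c$ and $I^c$. Since $\langle e,y\rangle\le\sqrt{k/n}\,\|y\|$, Lemma 2 gives w.o.p.

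$$k\asymp n,\qquad z\asymp n. \tag{2}$$

Let $\mathbb Q_D$ be the Gaussian law of $A$ conditioned only on the linear equations $Ax=b-s$ and $A^Ty=c+t$, with $D$ regarded as fixed. Let $P_x,P_y$ be the orthogonal projectors onto $x^\perp,y^\perp$. Under $\mathbb Q_D$ we may write

$$P_yAP_x=P_yHP_x, \tag{3}$$

where $H$ has independent $N(0,1/n)$ entries.

**Lemma 3.** *On the event (2), the following hold.*

(a) *For every event $\mathcal E$, we have $\mathbb P(\mathcal E\mid D)\le2k\,\mathbb Q_D(\mathcal E)^{1/2}$.*

(b) *Given $(I,J,y)$, the vector $x_I$ has a density proportional to $\psi(\|x\|_2)$ on the simplex $\{x_I>0:\ c_I^Tx_I=z\}$. Here $|d\log\psi(\xi)/d\log\xi|\lesssim n$ for all $\xi\ge z/\|c_I\|_2$. The symmetric statement holds for $y_J$.*

(c) *Given $(I,J,x,y)$, the variables $s_i$ for $i\notin J$ and $t_j$ for $j\notin I$ are independent. Their laws are $N(b_i,\|x\|^2)$ and $N(-c_j,\|y\|^2)$, conditioned to be positive.*

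*Proof.* Fix $I,J$ and put $M=A_{JI}$. The map

$$M\mapsto(x_I,y_J)=(M^{-1}b_J,\ M^{-T}c_I)$$

takes values in the hyperplane $c_I^Tx_I=b_J^Ty_J$. Up to sign, its derivative is the map $E\mapsto(Ex_I,E^Ty_J)$ followed by $\operatorname{diag}(M^{-1},M^{-T})$.

The first of these maps has singular values $\|x\|_2$ and $\|y\|_2$, each $k-1$ times, and $\|(x,y)\|_2$ once. Its range is the hyperplane with normal $(y_J,-x_I)$. On that hyperplane, the second map multiplies volume by $(\det M)^{-2}\|(c_I,b_J)\|_2/\|(x,y)\|_2$.

In orthonormal bases that begin with the directions of $y_J$ and $x_I$, write

$$M=\begin{pmatrix}\lambda&p^T\\ q&Z\end{pmatrix}.$$

The pair $(x,y)$ determines $\lambda,p,q$, and $Z$ is free. By the coarea formula, $(x_I,y_J,Z)$ has density proportional to

$$(\|x\|_2\|y\|_2)^{1-k}\,(\det M)^2\exp(-n\|M\|_F^2/2). \tag{4}$$

The basis is optimal exactly when $x_I,y_J,s_{J^c},t_{I^c}$ are positive. Given $M$, the last two vectors are affine functions of the independent Gaussian blocks $A_{J^cI}$ and $A_{JI^c}$, with coefficients determined by $x$ and $y$. This proves (c). Together with (4), it also shows that the law of $A$ given $D$ is $\mathbb Q_D$ reweighted by $(\det M)^2$.

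Under $\mathbb Q_D$ the block $Z$ has independent $N(0,1/n)$ entries. By rotation invariance, $\det M$ has the law of

$$\lambda\det Z-\|p\|_2\|q\|_2\det Z',$$

where $Z'$ is $Z$ without its first row and column. The two terms are uncorrelated.

The squared determinant of a standard Gaussian matrix of order $j$ is a product of independent $\chi^2_1,\dots,\chi^2_j$ variables. It therefore has mean $j!$ and second moment $j!(j+2)!/2$. Consequently,

$$\mathbb E_{\mathbb Q_D}(\det M)^2=\frac{(k-1)!}{n^{k-1}}\Big(\lambda^2+\frac{n\|p\|_2^2\|q\|_2^2}{k-1}\Big),$$

and Minkowski's inequality gives $\|\det M\|_{L^4}\le\sqrt{2k}\,\|\det M\|_{L^2}$. Now (a) follows from Cauchy–Schwarz.

For (b), put $\xi=\|x\|_2$, $\alpha=z^2/\|y\|_2^2$ and $\alpha'=\|b_J\|_2^2-\alpha\ge0$. Then

$$\lambda^2=\frac{\alpha}{\xi^2},\qquad \|q\|_2^2=\frac{\alpha'}{\xi^2},\qquad \|p\|_2^2=\frac{\|c_I\|_2^2}{\|y\|_2^2}-\frac{\alpha}{\xi^2}.$$

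Integrate out $Z$ and the slacks. With $\Phi$ the standard normal distribution function, we obtain

$$\psi(\xi)=\xi^{-k-1}\Big(\alpha+\frac{n\alpha'\|p\|_2^2}{k-1}\Big)\exp\Big(-\frac{n\alpha'}{2\xi^2}\Big)\prod_{i\notin J}\Phi\Big(\frac{b_i\sqrt n}{\xi}\Big).$$

We have $\xi\ge z/\|c_I\|_2\gtrsim\sqrt n$ and $\alpha'\lesssim n$. With respect to $\log\xi$, the logarithmic derivatives of the four factors are thus $O(n)$, $O(1)$, $O(n)$ and $O(n)$. The last estimate uses only that the arguments of $\Phi$ are bounded. So the same proof applies to $y_J$, where these arguments are negative. ∎

### 4.3. Nearly Degenerate Variables

Call a nonnegative vector *thin* if, for every $\varepsilon\ge n^{-1/2}$, it has $\lesssim\varepsilon n$ entries that are at most $\varepsilon$.

**Lemma 4.** *W.o.p. the vectors $x_I,y_J,s_{J^c},t_{I^c}$ are thin. Moreover, for all $n^{-1/2}\le\varepsilon\le1$, each of $x_I$ and $y_J$ has $\gtrsim\varepsilon n$ entries that are at most $\varepsilon$.*

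*Proof.* By monotonicity and a union bound over dyadic values, it suffices to treat one $\varepsilon\le1$. Condition on $(I,J,y)$ satisfying (2).

*Lower count.* Split $I$ into pairs, with at most one index left over. Condition on the sum $c_jx_j+c_{j'}x_{j'}$ of each pair. By (2), there are $\gtrsim n$ pairs with sum $O(1)$.

Redistributing the sum within such a pair changes $\|x\|_2^2$ by $O(1)$. By Lemma 3(b), it changes $\psi$ by a bounded factor. Hence, given all other pairs, the first member of the pair is at most $\varepsilon$ with probability $\gtrsim\varepsilon$. The count therefore dominates a binomial variable with mean $\gtrsim\varepsilon n$, and Chernoff's bound applies.

*Upper count.* Let $S\subseteq I$ have $\ell$ elements. Let $X_S$ be the part of the simplex where $x_j\le\varepsilon$ for all $j\in S$. Choose a constant $\kappa>0$ with $\kappa\, c^Te\le z/2$. For each vector $v$ supported on $S$ with entries in $\varepsilon\mathbb Z\cap[0,\kappa]$, consider the map

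$$x\mapsto(1-c^Tv/z)\,x+v .$$

It sends the simplex into itself, and its Jacobian is at least $\exp(-O(\ell))$. On $X_S$ it changes $\log\|x\|_2$ by $O(\ell/n)$, and hence $\log\psi$ by $O(\ell)$.

The images of $X_S$ under different $v$ are disjoint, because coordinate $j\in S$ of an image lies in $(v_j,v_j+\varepsilon]$. There are at least $(\kappa/\varepsilon)^\ell$ choices of $v$. It follows that $\mathbb P(X_S)\le(C\varepsilon)^\ell$.

So the probability of having $\ell$ entries at most $\varepsilon$ is at most $\binom k\ell(C\varepsilon)^\ell$. This is at most $2^{-\ell}$ when $\ell$ is a large constant multiple of $\varepsilon n$.

The vector $y_J$ is treated in the same way. By Lemmas 2 and 3(c), the positive slacks are conditionally independent with bounded densities. Chernoff's bound shows that they are thin. ∎

Call $D$ *regular* if it satisfies (2) and the bounds of Lemmas 2 and 4. For regular $D$ and real $\alpha,\alpha'$,

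$$\|\alpha c_I+\alpha'x_I\|\gtrsim|\alpha|+|\alpha'|,\qquad \|\alpha b_J+\alpha'y_J\|\gtrsim|\alpha|+|\alpha'|. \tag{5}$$

To see the first bound, fix a small constant $\varepsilon$. If $|\alpha|\ge2\varepsilon|\alpha'|$, then $\gtrsim\varepsilon n$ entries of the vector have modulus at least $|\alpha|/2$. Otherwise its norm is at least $|\alpha'|(\|x\|-2\varepsilon\|c\|)$. The second bound is symmetric.

Below, estimates involving $A$ are proved under $\mathbb Q_D$, uniformly over regular $D$. By Lemma 3(a), they then hold w.o.p. under the true law. There we combine them with Lemma 2.

**Lemma 5.** *Let $p$ be a fixed thin vector with $O(n)$ entries. Let $g$ be standard Gaussian, and put $\bar g=e+|g|$. W.o.p., for all $\varepsilon\ge n^{-1/2}$,*

$$\#\{j:\varepsilon\bar g_j>p_j\}\lesssim\varepsilon n,\qquad \|(\varepsilon\bar g-p)_+\|^2\lesssim\varepsilon^3 .$$

*Proof.* Put $N(w)=\#\{j:p_j\le w\}$. The two expectations are at most

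$$\mathbb EN(\varepsilon\bar g_1)\lesssim\varepsilon n\qquad\text{and}\qquad n^{-1}\mathbb E\big[\varepsilon^2\bar g_1^2N(\varepsilon\bar g_1)\big]\lesssim\varepsilon^3 .$$

Apply Chernoff's bound to the count. Apply Gaussian concentration to the norm, which is $\varepsilon/\sqrt n$-Lipschitz in $g$. Each estimate fails with probability $\exp(-\Omega(\varepsilon n))$. A dyadic union bound covers $\varepsilon\le1$, and for larger $\varepsilon$ it suffices that $\|\bar g\|\lesssim1$. ∎

## 5. Upper Bounds on the Outcome Range

### 5.1. A Cubic Error Bound

Put $\chi=(\log n)/\sqrt n$ and $a_0=\chi\log n$. For a displacement $d\in\mathbb R^n$ and a slack vector $\sigma\in\mathbb R^J$, define

$$\gamma=\langle t,|d|\rangle+\langle y_J,|\sigma|\rangle,\qquad \rho=\|(Ad)_J+\sigma\|,\qquad \nu_L=\tfrac1n\#\{j\in I:d_j<-Lx_j\}.$$

These measure the loss of optimality, the residual in the active rows, and the violation of nonnegativity.

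**Proposition 1.** *Let $D$ be regular, let $R$ be a constant, and fix $r$ with $\|r\|\le K$. W.o.p. under $\mathbb Q_D$, all $d,\sigma$ with $\|d\|,\|\sigma\|\le R$ satisfy*

$$\|d\|^3+\|d_{I^c}\|^2+\|\sigma\|^2+\langle r,d\rangle^2\ \lesssim\ \gamma+\rho\|d\|+\rho^2+\nu_2^3+a_0^3 . \tag{6}$$

*The implied constant may also depend on $R$.*

*Proof.* Let $\Pi$ be the projector of $\mathbb R^J$ onto $\{b_J,y_J\}^\perp$, and let $L\ge R$ be a constant. In Steps 1–4 we prove (6) for $d\perp x$, with $\nu_L$ in place of $\nu_2$ and with $\|\Pi((Ad)_J+\sigma)\|$ in place of $\rho$.

*Step 1: comparison.* For $d\perp x$, equation (3) gives $\Pi(Ad)_J=\Pi(Hd)_J$. Put $a=\|d\|$ and, for $\tau>0$,

$$B=\gamma+a\tau+\tau^2+\nu_L^3+a_0^3 .$$

Let $g\in\mathbb R^n$ and $h\in\mathbb R^J$ be independent standard Gaussians. We show that w.o.p. the inequality

$$\|\Pi(ah+\sigma)\|<\langle g,d\rangle+\tau \tag{7}$$

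forces the left side of (6) to be at most $CB$. The claim then follows by applying Lemma 1 to the triples $(d,\sigma,\tau)$ that violate this conclusion, and letting $\tau$ decrease to the projected residual.

Put $\varphi=\|g_I\|$. W.o.p. $1\lesssim\varphi\le\|g\|\le2$, and each of

$$|\varphi^2-k/n|,\qquad \big|\|h\|^2-k/n\big|,\qquad \|h-\Pi h\|,\qquad |\langle r,g_I\rangle|$$

is at most $\chi$. We also assume the conclusions of Lemma 5 for $(t_{I^c},g_{I^c})$ and $(y_J,h)$. Finally, regularity, Chernoff's bound and a dyadic union bound give w.o.p.

$$\#\{j\in I:\ x_j\le a/L,\ g_j\le-4\}\gtrsim an\qquad\text{for all } a\in[a_0,R]. \tag{8}$$

*Step 2: cancellation of the leading terms.* Put $w=d-ag_I/\varphi$, so that $w_{I^c}=d_{I^c}$. For $a>0$, expanding $\|w\|^2$ gives

$$\langle g_I,d\rangle=\varphi a-\frac{\varphi\|w\|^2}{2a}.$$

Let $U$ be the right side of (7). Since $0<U\le2a+\tau$, we have $\varphi a\le U+\varphi a\le4a+\tau$. Multiplying $U-\varphi a$ by $U+\varphi a$ yields

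$$U^2\le\varphi^2a^2-\tfrac12\varphi^2\|w\|^2+4a\langle|g_{I^c}|,|d|\rangle+6a\tau+\tau^2 . \tag{9}$$

This also holds when $a=0$.

Now consider the left side of (7). Split the entries of $\sigma$ according to whether $y_i\le\varepsilon$. By (5) and the thinness of $y_J$, for $n^{-1/2}\le\varepsilon\le1$,

$$\|\sigma-\Pi\sigma\|\lesssim|\langle b_J,\sigma\rangle|+|\langle y_J,\sigma\rangle|\lesssim\gamma/\varepsilon+\sqrt\varepsilon\,\|\sigma\| .$$

Take $\varepsilon$ to be a small constant. Since $\gamma\lesssim1$, we get $\|\Pi\sigma\|^2\ge\|\sigma\|^2/2-C\gamma$. Therefore

$$\|\Pi(ah+\sigma)\|^2\ge\varphi^2a^2-3\chi a^2-2a\langle|h|,|\sigma|\rangle-2a\chi\|\sigma\|+\tfrac12\|\sigma\|^2-C\gamma . \tag{10}$$

The term $\varphi^2a^2$ appears in both (9) and (10), because $|I|=|J|$. It cancels, and (7) gives

$$\|w\|^2+\|\sigma\|^2\lesssim a\langle|g_{I^c}|,|d|\rangle+a\langle|h|,|\sigma|\rangle+\gamma+a\tau+\tau^2+\chi a^2 . \tag{11}$$

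*Step 3: few constraints are cheap to release.* Let $\bar a=\max(a,a_0)$ and $1\le\Lambda\le\log n$. We have

$$a|g_j|\le\Lambda t_j+\Lambda(\bar a|g_j|/\Lambda-t_j)_+ ,$$

and likewise for $h$ and $y$. By Lemma 5, the first two terms on the right of (11) sum to at most

$$\Lambda\gamma+C(\bar a^3/\Lambda)^{1/2}(\|w\|+\|\sigma\|).$$

Also $\chi a^2\le\bar a^3/\Lambda$. Hence, with a constant independent of $\Lambda$,

$$\|w\|^2+\|\sigma\|^2\lesssim\bar a^3/\Lambda+\Lambda\gamma+a\tau+\tau^2 . \tag{12}$$

*Step 4: many basic variables block the move.* Suppose that $a\ge a_0$. If an index $j$ is counted in (8) but not in $\nu_L$, then $d_j\ge-a$. Hence $w_j\ge-a+4a/\varphi\ge a$. It follows that

$$a^3\lesssim\|w\|^2+a^2\nu_L .$$

Insert (12), and fix $\Lambda$ to be a constant large enough to absorb the term $a^3/\Lambda$. Young's inequality applied to $a^2\nu_L$ then gives $a^3\lesssim B$.

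So $\bar a^3\lesssim B$ in all cases, and (12) gives $\|w\|^2+\|\sigma\|^2\lesssim B$. Finally, $\|d_{I^c}\|\le\|w\|$ and

$$\langle r,d\rangle^2\lesssim\|w\|^2+a^2\chi^2\lesssim B .$$

This proves the claim for $d\perp x$.

*Step 5: general displacements.* Write $d=d^\circ+\mu x$ with $d^\circ\perp x$. Then $|\mu|\le R/\|x\|\lesssim1$. Choose the constant $L\ge R$ so that $L\ge2+R/\|x\|$. Then $\nu_L(d^\circ)\le\nu_2(d)$.

Replacing $d$ by $d^\circ$ does not change $\gamma$ or $d_{I^c}$. It does not change the projected residual either, because $(Ax)_J=b_J$.

Let $B'$ be the right side of (6). Apply the claim twice, with outcome vectors $r$ and $c$. It shows that the left side of (6) for $d^\circ$ is $O(B')$, and that $\langle c,d^\circ\rangle^2\lesssim B'$.

Since $c=A^Ty-t$,

$$\langle c,d\rangle=\langle y_J,(Ad)_J+\sigma\rangle-\langle y_J,\sigma\rangle-\langle t,d\rangle .$$

Thus $|\langle c,d\rangle|\lesssim\rho+\gamma$. From $\mu\langle c,x\rangle=\langle c,d\rangle-\langle c,d^\circ\rangle$ and $\gamma\lesssim1$, we obtain $|\mu|^3\lesssim\mu^2\lesssim B'$. This proves (6). ∎

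The substitution

$$(A,b,c,x,y,s,t)\mapsto(-A^T,-c,-b,y,x,t,s)$$

preserves the equations that define $\mathbb Q_D$. The proof above uses neither the signs of $b,c$ nor the inequality $m>n$, apart from the harmless replacement of the bound $\|g\|\le2$ and the threshold $-4$ by $2\sqrt K$ and $-4\sqrt K$. So Proposition 1 also holds for the dual program.

### 5.2. Proof of the Upper Bounds in Theorem 1

For later use, we allow the cost to change as well. Let $(x',y',s',t')$ be optimal for the data $(A,b+\beta,c+\zeta)$, and suppose that all four vectors have norm $O(1)$. Define the nonnegative gap

$$G=\langle t,x'\rangle+\langle y,s'\rangle+\langle x,t'\rangle+\langle s,y'\rangle .$$

The first two terms sum to $\langle y,b+\beta\rangle-\langle c,x'\rangle$. The last two sum to $\langle y',b\rangle-\langle c+\zeta,x\rangle$. Strong duality for the two programs gives

$$G=\langle y-y',\beta\rangle+\langle x'-x,\zeta\rangle . \tag{13}$$

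Apply Proposition 1 to $(d,\sigma)=(x'-x,s'_J)$, and its dual version to $(y'-y,t'_I)$. The residual vectors are $\beta_J$ and $-\zeta_I$, and $\nu_2=0$ in both cases. So, simultaneously for all such solutions,

$$\|x'-x\|^3+\langle r,x'-x\rangle^2\lesssim G+\|\beta\|\,\|x'-x\|+\|\beta\|^2+a_0^3, \tag{14}$$

$$\|y'-y\|^3+\|y'_{J^c}\|^2+\|t'_I\|^2\lesssim G+\|\zeta\|\,\|y'-y\|+\|\zeta\|^2+a_0^3 . \tag{15}$$

Suppose that $\|\beta\|,\|\zeta\|\lesssim\delta$, and put $\Delta=\|x'-x\|+\|y'-y\|$. By (13), $G\lesssim\delta\Delta$. Since $a_0\le\sqrt\delta$, adding (14) and (15) gives $\Delta^3\lesssim\delta\Delta+\delta^{3/2}$. Solving this inequality and returning to (14), we obtain

$$\Delta\lesssim\delta^{1/2},\qquad |\langle r,x'-x\rangle|\lesssim\delta^{3/4}. \tag{16}$$

By Lemma 2, this applies to every point of $\Omega_\delta$. It proves the upper bound on the diameter, part 2 after rescaling $r$, and the upper bound in part 3. The upper bound in part 4 follows by a union bound over $r=\sqrt n\,e_j$, where $e_j$ is the $j$th coordinate vector. ∎

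## 6. Solution Methods

### 6.1. A Spectral Algorithm

Let $V=\{v\in\mathbb R^I:\ v\perp c_I,\ v\perp x_I\}$, and let $\tilde r$ be the orthogonal projection of $r_I$ onto $V$. The algorithm works in real arithmetic.

**Algorithm 1.**

1. Solve the midpoint program, obtaining $x$, $I$, $J$ and $k$.
2. Put $\ell=\lceil k\sqrt\delta/4\rceil$. Let $E\subseteq V$ be spanned by the right singular vectors of $A_{JI}|_V$ that belong to its $\ell$ smallest singular values. Let $P_E$ be the projector onto $E$.
3. For each $\theta=2^{-i}$ with $1\le i\le\log n$, put
$$\eta=\theta\sqrt\delta,\qquad u=\eta\,\frac{P_E\tilde r}{\|P_E\tilde r\|}.$$
Let $\beta_J$ be $(Au)_J$ with each entry clipped to $[-\delta,\delta]$, and let $\beta_{J^c}=0$. Solve the scenarios $b+\beta$ and $b-\beta$.
4. Among all solutions found, including $x$, return those with the least and greatest outcome.

**Proposition 2.** *Let $r$ depend only on $D$ and on randomness independent of $A$. Suppose that $\|r\|\le K$, that $\|\tilde r\|\gtrsim1$, and that $|r_j|\le K$ for all but at most one $j$. Fix a sufficiently small constant $\theta>0$. W.o.p., for one of the two signs, every optimal solution of the scenario $b\pm\beta$ satisfies*

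$$|\langle r,x'-x\rangle|\gtrsim\eta\,\delta^{1/4},\qquad G\lesssim\eta^3 .$$

*Moreover, $\|\beta\|\lesssim\eta\sqrt\delta$. The implied constants do not depend on $\theta$.*

*Proof.* Replacing $r$ by $-r$ replaces $\beta$ by $-\beta$. So we may assume that the exceptional entry $r_{j_0}$, if there is one, is positive, and consider $b+\beta$. For large $n$ we have $\eta\ge a_0$.

For $v\in V$ we have $y^TAv=(c+t)^Tv=0$. By (3), $Av=P_yHv$ under $\mathbb Q_D$. Thus $A_{JI}|_V$ is a $(k-1)\times(k-2)$ matrix of independent $N(0,1/n)$ entries, mapping $V$ to $y_J^\perp$. The block $A_{J^cI}|_V$ is an independent Gaussian matrix.

*Step 1: the predicted gain.* The subspace $E$ is uniformly distributed in $V$, and $\ell\gtrsim\sqrt n$. By concentration of random projections, w.o.p.

$$\langle r,u\rangle=\eta\|P_E\tilde r\|\asymp\eta\sqrt{\ell/k}\asymp\eta\,\delta^{1/4}. \tag{17}$$

*Step 2: the clipping error.* We use a theorem of Szarek [18]. For an $N\times N$ matrix of independent $N(0,1/N)$ entries and $j\le N/2$, the $j$th smallest singular value is $O(j/N)$, except with probability at most $C\exp(-\Omega(j^2))$. Append a Gaussian column to our matrix and use interlacing. This gives w.o.p.

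$$\|\beta\|\le\|(Au)_J\|\lesssim\eta\sqrt\delta .$$

By invariance under left rotations, $(Au)_J$ has a uniformly distributed direction in $y_J^\perp$. This is the direction of $h'=h-(\hat y^Th)\hat y$, where $h\in\mathbb R^J$ is standard Gaussian and $\hat y=y_J/\|y\|_2$. W.o.p. $\|h'\|\asymp1$ and $\sum_i(h_i')^4\lesssim n$.

Since $(|w|-\delta)_+\le w^2/\delta$ for real $w$, the clipping error $v=(Au)_J-\beta_J$ satisfies

$$\|v\|^2\le\frac1{n\delta^2}\sum_{i\in J}(Au)_i^4\lesssim\eta^4 . \tag{18}$$

*Step 3: the move crosses few constraints.* The law of $u$ is invariant under the orthogonal maps of $V$ that fix $\tilde r$. We may therefore write

$$u=\alpha\tilde r+\alpha'(g-g^\circ),$$

where $g\in\mathbb R^I$ is standard Gaussian and $g^\circ$ is its projection onto $\operatorname{span}(c_I,x_I,\tilde r)$. W.o.p. $0\le\alpha,\alpha'\lesssim\eta$ and $\|g^\circ\|_2\le\log n$.

By (5), $|\tilde r_j-r_j|\lesssim1+x_j$ for $j\in I$. Hence, for small $\theta$,

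$$|u_j|\le x_j/4+C\eta\,(1+|g_j|+|g^\circ_j|)\qquad(j\ne j_0).$$

The same upper bound holds for $-u_{j_0}$. Now apply Lemma 5, noting that $\|g^\circ\|\le\chi$ and that at most $\log^2n$ entries of $|g^\circ|$ exceed 1. We obtain

$$\|(-u-x/2)_+\|^2\lesssim\eta^3,\qquad \#\{j\in I:u_j>x_j\}\lesssim\eta n . \tag{19}$$

Given $u$, the entries of $(Au)_{J^c}$ are independent $N(0,\eta^2)$ variables. So Lemma 5 also gives

$$\|((Au)_{J^c}-s_{J^c}/2)_+\|^2\lesssim\eta^3 . \tag{20}$$

*Step 4: the gap is small.* We have $\langle y'-y,Au\rangle=\langle t'-t,u\rangle=\langle t'_I,u\rangle$. With $\zeta=0$, identity (13) therefore becomes

$$G=-\langle t'_I,u\rangle+\langle y'_{J^c},(Au)_{J^c}\rangle+\langle y'-y,v\rangle .$$

By (18)–(20),

$$G\le\tfrac12\big(\langle x,t'\rangle+\langle s,y'\rangle\big)+C\eta^{3/2}\big(\|t'_I\|+\|y'_{J^c}\|\big)+C\eta^2\|y'-y\| .$$

The first term is at most $G/2$. Put $\Gamma=G+a_0^3$ and use (15):

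$$\Gamma\lesssim\eta^{3/2}\Gamma^{1/2}+\eta^2\Gamma^{1/3}+\eta^3 .$$

Hence $\Gamma\lesssim\eta^3$.

*Step 5: the gain survives reoptimization.* Apply Proposition 1 to $d=x'-x-u$ and $\sigma=s'_J$. Here $\gamma\le G\lesssim\eta^3$ and $\rho=\|v\|\lesssim\eta^2$. Since $x'\ge0$, the inequality $d_j<-2x_j$ implies $u_j>x_j$. So $\nu_2\lesssim\eta$ by (19).

Thus $\|d\|^3+\langle r,d\rangle^2\lesssim\eta^3+\eta^2\|d\|$. This gives $\|d\|\lesssim\eta$, and then

$$|\langle r,d\rangle|\lesssim\eta^{3/2}=\sqrt\theta\,\eta\,\delta^{1/4}.$$

For small $\theta$, this is at most half of (17). The proposition follows from $\langle r,x'-x\rangle=\langle r,u\rangle+\langle r,d\rangle$. ∎

### 6.2. Proof of the Lower Bounds in Theorem 1

*Part 3.* For generic $r$, conditionally on $D$, we have $\mathbb E\|\tilde r\|^2\ge(k-2)/(Kn)$. The function $r\mapsto\|\tilde r\|$ is convex and $n^{-1/2}$-Lipschitz. Talagrand's concentration inequality for convex Lipschitz functions of bounded independent variables [19] gives $\|\tilde r\|\gtrsim1$ w.o.p. Now apply Proposition 2 with a fixed small power of $1/2$ as $\theta$. For large $n$, Algorithm 1 tries this value.

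*Part 4.* The projector onto $\operatorname{span}(c_I,x_I)$ has trace 2, so at most three of its diagonal entries exceed $1/2$. For every other $j\in I$, the vector $r=\sqrt n\,e_j$ has $\|r\|=1$ and $\|\tilde r\|^2\ge1/2$. Apply Proposition 2 and a union bound.

*Part 1.* It remains to bound the diameter from below. Take one of the vectors $r$ just used, and insert the three estimates of Proposition 2 into (14):

$$\eta^2\sqrt\delta\lesssim\eta^3+\eta\sqrt\delta\,\|x'-x\|+\eta^2\delta .$$

Equivalently, $1\lesssim\theta+\|x'-x\|/\eta+\sqrt\delta$. Fix $\theta$ small. For $\delta$ below a small constant, this gives $\|x'-x\|\gtrsim\sqrt\delta$. For larger $\delta$, use that $\Omega_\delta$ increases with $\delta$. This completes the proof of Theorem 1. ∎

The law extends to the general outcome range problem of [1], in which all data are intervals.

**Corollary 1.** *Let $\delta$ be below a small constant. In addition to the intervals for $b$, give the entries of $c$ radii at most $\delta$, and the entries of $A$ radii at most $\delta/n$. W.o.p. the optimal set still has diameter $\asymp\delta^{1/2}$, and a generic outcome range still has length $\asymp n\delta^{3/4}$.*

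*Proof.* The lower bounds hold by inclusion. Every admissible matrix $A+F$ has $\|F\|_{\rm op}\lesssim\delta$. For small $\delta$ it satisfies (1) with smaller constants, so the proof of Lemma 2 applies to all scenarios.

An optimal pair $(x',y')$ for $(A+F,b',c')$ is also optimal for $(A,\ b'-Fx',\ c'-F^Ty')$, with the same slacks. Now apply (16). ∎

### 6.3. Monte Carlo Sampling and Interval Enclosures

Two common ways to estimate an outcome range are to sample scenarios and to enclose the optimal set in a box. Theorem 1 quantifies the error of both.

**Corollary 2.** *Let $r$ be generic. The following hold w.o.p.*

(a) *Suppose that $r$ has mean zero and that $N$ points of $\Omega_\delta$ are selected by any rule that does not look at $r$. The spread of their outcomes is at most*

$$C\,\frac{\sqrt{\log N}+\log n}{(n\sqrt\delta)^{1/2}}\ W_\delta(r).$$

*Thus recovering a constant fraction of the range requires $N\ge\exp(\Omega(n\sqrt\delta))$.*

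(b) *The range of $r^Tx$ over any interval vector containing $\Omega_\delta$ has length $\gtrsim\sqrt n\,W_\delta(r)$.*

*Proof.* (a) Each selected point is within Euclidean distance $O(\sqrt{n\delta})$ of $x$. By Hoeffding's inequality and a union bound, w.o.p. all their outcomes are within $O\big(\sqrt{n\delta}\,(\sqrt{\log N}+\log n)\big)$ of $r^Tx$. Compare this with part 3 of Theorem 1.

(b) We have $\mathbb E|r_j|\ge\mathbb Er_j^2/K\ge K^{-2}$. So w.o.p. $\sum_{j\in I}|r_j|\gtrsim n$, even after three terms are removed. By part 4 of Theorem 1, the range over the interval hull has length $\gtrsim n^{3/2}\delta^{3/4}$. Compare this with part 3. ∎

## 7. Conclusions

In large Gaussian interval linear programs, the optimal value, a generic outcome and the optimal decision respond to uncertainty with three different exponents: $1$, $3/4$ and $1/2$. A narrow optimal value range therefore does not imply a comparably narrow outcome range. Although the outcome range problem is NP-hard, a constant fraction of the range can be reached from spectral information at the midpoint.

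The result has three limits. The approximation guarantee is probabilistic and does not certify an individual instance. The matrix is dense and Gaussian, so neither the integer test instances nor the healthcare network of [1] is covered. Radii below $(\log n)^5/n$ are not treated. The calculation in Section 2 suggests that the law holds for other entry distributions and down to $\delta\approx n^{-2}$, but we have not proved either statement.

## References

[1] M. Mohammadi and M. Gentili. The outcome range problem in interval linear programming. arXiv:1910.05913.

[2] E. Garajová, M. Rada and M. Hladík. Outcome range problem in interval linear programming: an exact approach. *Proc. IUKM*, 2020.

[3] M. Mohammadi, M. Gentili, M. Hladík and R. Cerulli. How to quantify outcome functions of interval-valued linear programs. *INFORMS J. Comput.*

[4] N. Sugishita and M. Carvalho. Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126.

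[5] O. L. Mangasarian and T.-H. Shiau. Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. *SIAM J. Control Optim.* 25, 1987.

[6] M. Klatt, A. Munk and Y. Zemel. Limit laws for empirical optimal solutions in stochastic linear programs. arXiv:2007.13473.

[7] M. Bakhshi, J. Ostrowski and K. Tikhomirov. On the optimal objective value of random linear programs. arXiv:2401.17530.

[8] M. Stojnic. Exact objectives of random linear programs and mean widths of random polyhedrons. arXiv:2403.03637.

[9] P. Abdalla, R. Vershynin and G. Zou. Feasibility correction in linear programs. arXiv:2609.36192.

[10] R. Cosson and L. Massoulié. The value of random zero-sum games. arXiv:2601.07759.

[11] J. Jonasson. On the optimal strategy in a random game. *Electron. Commun. Probab.* 9, 2004.

[12] H. Zhou. Equilibrium fluctuations and exact ties in random matrix games. arXiv:2611.38719.

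[13] D. Aldous and A. G. Percus. Scaling and universality in continuous length combinatorial optimization. *Proc. Natl. Acad. Sci. USA* 100, 2003.

[14] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317, 1988.

[15] M. Celentano. Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy. *Ann. Probab.* 52, 2024.

[16] L. Miolane and A. Montanari. The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.* 49, 2021.

[17] C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *Proc. COLT*, 2015.

[18] S. J. Szarek. Condition numbers of random matrices. *J. Complexity* 7, 1991.

[19] M. Talagrand. A new look at independence. *Ann. Probab.* 24, 1996.
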